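\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\DART}{\textsc{DART}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{DART Revisited: A Short Regret Proof for\\ Non-Linear Top-$K$ Subset Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a top-$K$ subset bandit, an agent repeatedly plays $K$ of $N$ arms and sees a single reward, which may depend non-linearly on correlated arm rewards. Agarwal, Aggarwal, Quinn, and Umrawal introduced the \DART\ algorithm for this problem, with a gap-dependent regret bound and a bound of $\cO(U^2K\sqrt{NKT\log 2NT})$ over $T$ rounds, where $U$ is a bi-Lipschitz constant. We give a short, self-contained proof of both bounds for the algorithm as they specify it. The proof rests on one cancellation: the number of undecided sub-optimal arms multiplies both the cost of an epoch and the signal that the epoch provides. The same argument saves a factor of $K$ when the stopping threshold is lowered. Two examples show that the tuning parameter in the original statement must be restricted.
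\end{abstract}

\section{Introduction}

A retailer who assembles a bundle, or a recommender that shows a list, chooses $K$ of $N$ items and learns only how well the whole selection did. Treating each selection as a separate arm leads to a bandit problem with $\binom NK$ arms. The aDaptive Accept RejecT (\DART) algorithm of \citet{dart} avoids this. It plays random groups of undecided arms, scores each arm by the rewards of its groups, and accepts or rejects arms at finer and finer accuracy. It commits to one action when the accuracy level falls below a threshold $\tau$, which their pseudocode sets to
\[
\tau_0=\sqrt{720NK\log(2NT)/T}.
\]

Let $\Delta_{K,i}$ be the gap between the $K$th best arm and arm $i$, and let $U$ be the bi-Lipschitz constant of the expected reward. The main theorem of \citet{dart} bounds the regret by
\begin{align}
R&=\cO\Bigg(\sum_{i:\Delta_{K,i}\ge\lambda}\frac{U^3K^2\log(2NT)}{\Delta_{K,i}}+UKT\lambda\Bigg),\label{eq:A}
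\end{align}
and takes $\lambda=\lambda_*:=U\sqrt{720NK\log(2NKT)/T}$ to obtain
\begin{align}
R&=\cO\Big(U^2K\sqrt{NKT\log(2NT)}\Big).\label{eq:B}
\end{align}

Their proof computes a separation time for pairs of arms, and charges each sub-optimal arm for the optimal arms that it displaces. The displaced arms are split into two classes, one of which is handled by summation by parts and an integral comparison. A further argument treats the arms that are never separated.

We replace these steps by one estimate. Suppose that $b$ sub-optimal arms are undecided at accuracy $\eps$. Two undecided arms land in different groups with probability at least $b/N$, so the undecided means lie within $\cO(U\eps N/b)$ of each other. An epoch plays sub-optimal arms at most $2b$ times. The factor $b$ cancels, and the epoch costs $\cO(U^2N\eps)$. What remains is a geometric series.

Our contributions are the following.
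\begin{enumerate}
\item We prove \eqref{eq:A} and \eqref{eq:B}, with absolute constants, for \DART\ with its specified threshold $\tau_0$. Bound \eqref{eq:A} holds for all $\lambda\ge U\tau_0$, which includes $\lambda_*$ (Corollary~\ref{cor:main}). The only outside tool is the Azuma--Hoeffding inequality.
\item The same proof covers every threshold (Theorem~\ref{thm:main}). A lower threshold gives regret $\cO(U^2\sqrt{NKT\log NT})$, which improves \eqref{eq:B} by a factor of $K$.
\item We correct two points in the original statement (Proposition~\ref{prop:limits}). First, it gives no range for $\lambda$, and \eqref{eq:A} can fail for very small $\lambda$. Second, it uses the letter $\lambda$ for the threshold as well, and so suggests raising the threshold to $\lambda_*$. With that change both bounds hold with one more factor of $U$, and they are false without it. For fixed $U$ the two readings give the same rates.
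\end{enumerate}

\section{Related Works}

\citet{evendar} analyzed successive elimination, and \citet{auerortner} bounded the regret of elimination with dyadic phases. \citet{bubeck} combined acceptances with rejections to identify several arms. For the maximum of independent Bernoulli rewards, \citet{simchowitz} partitioned the undecided arms at random and observed that the resulting scores are ordered like the means. \citet{rejwan} studied sums of rewards under full-bandit feedback, and the two-class accounting in the original analysis of \DART\ comes from their work. \citet{wagde} gave sample complexity bounds for monotone rewards with a different algorithm. We know of no proof of \eqref{eq:A} or \eqref{eq:B} besides that of \citet{dart}.

Two earlier arguments are closest to ours. \citet{wen} analyzed accept-reject elimination when individual rewards are observed, and showed that every active arm is within a few confidence widths of the best active arm. Our Lemma~\ref{lem:width} is an invariant of that kind for joint feedback. \citet[Appendix~B]{dart} computed the probability that two arms fall in different groups, and then bounded it below by $1/K$. Our Lemma~\ref{lem:signal} is their computation without the last step, and the use of martingale concentration is also theirs. What we add is to keep that probability and cancel it against the number of sub-optimal plays. Table~\ref{tab:compare} compares the resulting bounds.

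For the mean reward with $K\le N/2$, the rate $\sqrt{NKT}$ is optimal up to logarithms \citep{ito,dart}. Algorithms that exploit linearity already attain it, even against adversaries; see \citet{bacchiocchi} and the references there.

\begin{table}[h]
\centering
\caption{Regret bounds for \DART, up to constants and logarithmic factors.}\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Threshold $\tau$ & Stated by \citet{dart} & This paper\\
\hline
$\tau_0$ (as in the pseudocode) & $U^3K\sqrt{NKT}$ & $U^2K\sqrt{NKT}$\\
$\lambda_*$ & $U^2K\sqrt{NKT}$ & $U^3K\sqrt{NKT}$ ($U^3$ is necessary)\\
at most $\sqrt{N\log(NT)/(KT)}$ & -- & $U^2\sqrt{NKT}$\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}

We use the model of \citet{dart}. Let $1\le K<N$. The reward vectors $(X_{1,t},\dots,X_{N,t})\in[0,1]^N$ are i.i.d.\ over rounds $t$, and their coordinates may be correlated. Write $p_i=\mathbb E[X_{i,t}]$ and $\Delta_{i,j}=p_i-p_j$. For the analysis, label the arms so that $p_1\ge\dots\ge p_N$.

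An action $\bm a$ consists of $K$ distinct arms. Playing it in round $t$ reveals only the reward $f((X_{i,t})_{i\in\bm a})\in[0,1]$, whose mean is $\mu_{\bm a}$. The best action $\bm a^*$ is assumed to be unique, and the regret of the played actions $\bm a_1,\dots,\bm a_T$ is
\[
R=\mathbb E\sum_{t=1}^T(\mu_{\bm a^*}-\mu_{\bm a_t}).
\]
Below, $S$ denotes any set of $K-1$ arms that contains neither $i$ nor $j$, and $\bm p_{\bm a}=(p_i)_{i\in\bm a}$.

\begin{assumption}[Symmetry]\label{as:sym}
The value of $f$ does not depend on the order of its arguments.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mon}
The difference $\mu_{S\cup\{i\}}-\mu_{S\cup\{j\}}$ has the same sign as $\Delta_{i,j}$.
\end{assumption}

\begin{assumption}[Bi-Lipschitz continuity]\label{as:lip}
Let $d(\bm a,\bm a')=\min_\pi\|\bm p_{\bm a}-\pi(\bm p_{\bm a'})\|_1$, where $\pi$ ranges over permutations of the coordinates. For all actions,
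$d(\bm a,\bm a')/U\le|\mu_{\bm a}-\mu_{\bm a'}|\le U\,d(\bm a,\bm a')$.
\end{assumption}

We have $d(S\cup\{i\},S\cup\{j\})=|\Delta_{i,j}|$, since aligning $S$ with itself gives this value and an $\ell_1$ distance is at least the difference of the coordinate sums. Hence
\begin{equation}\label{eq:swap}
\frac{\Delta_{i,j}}{U}\le\mu_{S\cup\{i\}}-\mu_{S\cup\{j\}}\le U\Delta_{i,j}\qquad\text{whenever }p_i\ge p_j .
\end{equation}
This is all that we use from Assumptions~\ref{as:mon} and~\ref{as:lip}. Together with uniqueness, it gives $\bm a^*=[K]=\{1,\dots,K\}$, $p_K>p_{K+1}$, and $U\ge1$. We call the arms in $[K]$ optimal and the others sub-optimal.

\section{The \DART\ Algorithm}

Algorithm~\ref{alg:dart} restates \DART, with the epochs between two tests collected into a phase.\footnote{If $\tau>1$, the original pseudocode plays one epoch before it commits. Our upper bounds exceed $T$ in that case, so the difference does not matter.} It uses
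\[
L=\log(NT),\qquad \eps_r=2^{-r},\qquad n_r=\lceil 32L\,4^r\rceil\le 34L\,4^r .
\]
The set $\cA$ holds the accepted arms, and $\cN$ holds the undecided, or \emph{active}, arms. Play ends after $T$ rounds.

\begin{algorithm}[h]
\caption{\DART\ \citep{dart} with threshold $\tau\ge0$; by default $\tau=\tau_0$}\label{alg:dart}
\begin{algorithmic}[1]
\State $\cA\gets\emptyset$, $\cN\gets[N]$, $r\gets0$, and $\hat\mu_i\gets0$ for all $i$
\While{$\cN\ne\emptyset$ and $\eps_r\ge\tau$}\Comment{phase $r$}
  \State $k\gets K-|\cA|$
  \While{fewer than $n_r$ epochs have been played in total}\Comment{one epoch}
    \State Order $\cN$ uniformly at random and cut it into consecutive groups of size $k$
    \State If the last group is short, fill it with the first arms of the order
    \State Play $\cA\cup G$ for each group $G$
    \State Credit each $i\in\cN$ with the reward of the first group that contains it
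  \EndWhile
  \State For $i\in\cN$, let the score $\hat\mu_i$ be the average of its $n_r$ credits\Comment{test $r$}
  \State Sort these scores as $\hat\mu_{(1)}\ge\hat\mu_{(2)}\ge\cdots$
  \State Accept (move from $\cN$ to $\cA$) each $i$ with $\hat\mu_i\ge\hat\mu_{(k+1)}+\eps_r$
  \State Reject (delete from $\cN$) each $i$ with $\hat\mu_i\le\hat\mu_{(k)}-\eps_r$
  \State $r\gets r+1$
\EndWhile
\State Commit to $\cA$ together with the $K-|\cA|$ active arms of highest score
\end{algorithmic}
\end{algorithm}

Let $\cA_r$ and $\cN_r$ be the two sets when the counter reaches $r$, and put
\[
k_r=K-|\cA_r|,\qquad b_r=|\cN_r|-k_r .
\]
Since $b_r$ equals $N-K$ minus the number of rejected arms, it never increases. A test accepts only arms of rank at most $k$ and rejects only arms of larger rank. If $\hat\mu_{(k)}-\hat\mu_{(k+1)}\ge\eps_r$, it decides every arm, and otherwise the arms of ranks $k$ and $k+1$ both stay. So $k_r,b_r\ge1$ whenever $\cN_r\neq\emptyset$.

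\section{Regret Analysis}

We first bound the gaps between active arms, and then add up the cost of playing those arms.

\subsection{Gaps between the arms that remain in $\cN_r$}

Let the run continue beyond round $T$, without counting regret there, so that no epoch is cut short. Let $Y_i(e)\in[0,1]$ be the credit of arm $i$ in epoch $e$, taken to be $0$ if it receives none. Let $\nu_i(e)$ be its conditional mean given the earlier epochs. At test $r$, write $\bar\nu_i=n_r^{-1}\sum_{e\le n_r}\nu_i(e)$.

The Azuma--Hoeffding inequality \citep{azuma} states that a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|M_n|\ge nx)\le2\exp(-nx^2/2)$. Apply it to $M_n=\sum_{e\le n}(Y_i(e)-\nu_i(e))$ with $n=n_r$ and $x=\eps_r/2$. The bound is at most $2(NT)^{-4}$. There are $N$ arms and at most $T$ indices $r$ with $n_r\le T$. Hence the following event has probability at least $1-1/T$:
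\[
\cE:\qquad|\hat\mu_i-\bar\nu_i|<\eps_r/2\quad\text{for all $i\in\cN_r$, at every test $r$ made by round $T$.}
\]

\begin{lemma}\label{lem:signal}
At test $r$, any two arms $i,j\in\cN_r$ with $p_i\ge p_j$ satisfy
\[
\bar\nu_i-\bar\nu_j\ge\frac{b_r}{b_r+K-1}\cdot\frac{\Delta_{i,j}}{U}.
\]
\end{lemma}

\begin{proof}
Fix an epoch $e$ of a phase $q\le r$ and condition on the earlier epochs. By symmetry, the group credited to $i$ is uniform among the $k_q$-subsets of $\cN_q$ that contain $i$. Exchanging $i$ and $j$ turns it into a uniform $k_q$-subset that contains $j$. If the group already contains $j$, the exchange does nothing. Otherwise, by \eqref{eq:swap}, it lowers the expected reward by at least $\Delta_{i,j}/U$. The second case has probability
\[
\frac{|\cN_q|-k_q}{|\cN_q|-1}=\frac{b_q}{b_q+k_q-1}\ge\frac{b_r}{b_r+K-1}.
\]
So the claimed bound holds for $\nu_i(e)-\nu_j(e)$, and we average over $e$.
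\end{proof}

\begin{lemma}\label{lem:width}
On $\cE$, the following holds for every index $r$ reached by round $T$. We have $\cA_r\subseteq[K]\subseteq\cA_r\cup\cN_r$, so $\cN_r$ consists of $k_r$ optimal and $b_r$ sub-optimal arms. Moreover,
\begin{equation}\label{eq:width}
\Delta_{i,j}\le 6U\eps_r\,\frac{b_r+K-1}{b_r}\qquad\text{for all }i,j\in\cN_r .
\end{equation}
\end{lemma}

\begin{proof}
Both claims hold for $r=0$, as gaps are at most $1$. Assume them for $r$ and consider test $r$. If $\hat\mu_i\ge\hat\mu_j+\eps_r$, then $\bar\nu_i>\bar\nu_j$ on $\cE$, and so $p_i>p_j$ by Lemma~\ref{lem:signal}. An accepted arm is thus strictly better than $b_r$ active arms, so it is optimal. A rejected arm is strictly worse than $k_r$ active arms, so it is sub-optimal.

The surviving scores lie between $\hat\mu_{(k_r)}-\eps_r$ and $\hat\mu_{(k_r+1)}+\eps_r$, so they differ by at most $2\eps_r$. On $\cE$, any two survivors therefore have $\bar\nu_i-\bar\nu_j\le3\eps_r=6\eps_{r+1}$. Lemma~\ref{lem:signal} and $b_{r+1}\le b_r$ now give \eqref{eq:width} for $r+1$.
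\end{proof}

\subsection{Regret from playing the active arms}

\begin{theorem}\label{thm:main}
For every threshold $\tau\ge0$ and every $\lambda>0$ with $\lambda\ge U\tau$, the regret of \DART\ satisfies
\[
R\le 1+12\,UKT\lambda+816\,U^3L\,\min\Bigg\{\frac N\lambda,\ \sum_{i>K}\frac{6K^2}{\max(\Delta_{K,i},\lambda)}\Bigg\}.
\]
\end{theorem}

\begin{proof}
The complement of $\cE$ contributes at most $1$, so we work on $\cE$. Once the active set is empty, $\cA=[K]$ and there is no more regret. Suppose then that $\cN_r\ne\emptyset$. Every action $\bm a$ played after the counter reaches $r$, including the committed one, satisfies $\cA_r\subseteq\bm a\subseteq\cA_r\cup\cN_r$. If $\bm a$ has $s$ sub-optimal arms, then $s$ swaps within $\cN_r$ turn it into $[K]$. By \eqref{eq:swap} and \eqref{eq:width},
\begin{equation}\label{eq:cost}
\mu_{\bm a^*}-\mu_{\bm a}\le 6U^2\eps_r\,(b_r+K-1)\,\frac{s}{b_r}.
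\end{equation}

Let $m$ be the first index with $\eps_m<\lambda/U$. As $\lambda/U\ge\tau$, the threshold cannot stop the loop before index $m$. Take $r=m$ in \eqref{eq:cost}. Since $s\le\min(b_m,K)$, we have $(b_m+K-1)s/b_m\le2K$. So each round from index $m$ onward costs at most $12U^2K\eps_m\le12UK\lambda$.

In an epoch of a phase $r<m$, each active arm lies in at most two groups, so the values of $s$ add up to at most $2b_r$. By \eqref{eq:cost}, the epoch costs at most $12U^2\eps_r(b_r+K-1)$. The phase has at most $34L\,4^r$ epochs, so these phases together cost at most
\begin{equation}\label{eq:sum}
408\,U^2L\sum_{r}(b_r+K-1)\,2^r ,
\end{equation}
where $r$ ranges over the phases before $m$ that are played. All of them have $2^r\le U/\lambda$.

As $b_r+K-1\le N$, the sum in \eqref{eq:sum} is at most $2NU/\lambda$. This gives the first term of the minimum.

For the second term, use $b_r+K-1\le Kb_r$ and charge $K2^r$ to each sub-optimal arm $i\in\cN_r$. The set $\cN_r$ also contains an optimal arm, so \eqref{eq:width} gives $\Delta_{K,i}\le6UK2^{-r}$. Arm $i$ is thus charged only while $2^r\le6UK/\max(\Delta_{K,i},\lambda)$, and its charges total at most $12UK^2/\max(\Delta_{K,i},\lambda)$.
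\end{proof}

The main theorem of \citet{dart} follows by substitution.

\begin{corollary}\label{cor:main}
If $\lambda\ge U\max\big\{\tau,\sqrt{NL/(KT)}\big\}$, then $R\le829\,UKT\lambda$. In particular, \DART\ with threshold $\tau_0$ satisfies \eqref{eq:A} for every $\lambda\ge U\tau_0$, including $\lambda_*$, and it satisfies \eqref{eq:B}. The implied constants are absolute.
\end{corollary}

\begin{proof}
For such $\lambda$, both $1$ and $U^3LN/\lambda$ are at most $UKT\lambda$, so Theorem~\ref{thm:main} gives the first claim. Since $\tau_0\ge\sqrt{NL/(KT)}$, this implies \eqref{eq:A}. Taking $\lambda=U\tau_0$ gives \eqref{eq:B}.
\end{proof}

In this range of $\lambda$, the sum over gaps in \eqref{eq:A} is not even needed. It matters for lower thresholds: the second term of the minimum in Theorem~\ref{thm:main} gives \eqref{eq:A} whenever $U\tau\le\lambda\le\Delta_{K,K+1}$, however small $\lambda$ is.

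\begin{remark}[A lower threshold]\label{rem:lower}
For any $\tau\le\sqrt{NL/(KT)}$, including $\tau=0$, Corollary~\ref{cor:main} gives
\[
R\le829\,U^2\sqrt{NKT\log(NT)} .
\]
The algorithm does not need to know $U$. The proof uses the $p_i$ only as numbers in $[0,1]$ that satisfy \eqref{eq:swap}. When $f$ is the mean, we may therefore replace $p_i$ by $p_i/K$ and take $U=1$. The bound then matches the lower bound of \citet{dart} up to logarithmic factors.
\end{remark}

Finally, suppose that the threshold is set to $\lambda$ itself, with $\lambda\ge\sqrt{NL/(KT)}$. Corollary~\ref{cor:main}, applied to $U\lambda$, gives $R\le829\,U^2KT\lambda$. This yields \eqref{eq:A}, and for $\lambda=\lambda_*$ also \eqref{eq:B}, with one more factor of $U$. The next result shows that neither this factor nor a lower limit on $\lambda$ can be dropped. It plays no part in the proof above.

\begin{proposition}\label{prop:limits}
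There are instances satisfying Assumptions~\ref{as:sym}--\ref{as:lip} with the following properties.
\begin{enumerate}
\item[(a)] Let $N=3$, $K=U=2$, and $\tau\le\lambda\le\sqrt{L/T}\le1$ with $\lambda>0$. Then $R\ge\sqrt{TL}/6$, whereas \eqref{eq:A} reads $R=\cO(T\lambda)$.
\item[(b)] Let $U$ be a large integer, $K=2$, $N=U^4$, $T=U^{10}$, and $\tau=\lambda=\lambda_*$. Then $R\ge U^{10}/64$, whereas \eqref{eq:A} and \eqref{eq:B} both read $R=\cO(U^9\sqrt{\log U})$.
\end{enumerate}
\end{proposition}

In (a), the only sub-optimal arm has a gap below $\lambda$, but it keeps displacing a much better arm. In (b), two arms are valuable only together, and exploration ends before they can be found. Appendix~\ref{app:limits} contains the proof.

\section{Conclusion}

We derived the regret bounds of \DART\ from a single bound on the gaps between active arms. This bound controls exploration and commitment alike, so no separation times or accounting of displaced arms are needed. It shows that the algorithm attains $\tilde\cO(U^2K\sqrt{NKT})$ with its default threshold and $\tilde\cO(U^2\sqrt{NKT})$ with a lower one, in both cases without knowledge of $U$.

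\appendix
\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\begin{proof}[Proof of (a)]
Put $g=\sqrt{L/T}$. Let $f$ be the mean, and let the three arms have the constant rewards $g$, $\lambda/2$, and $0$. Distinct actions differ in one arm, so the assumptions hold with $U=2$. The sum in \eqref{eq:A} is empty because $\Delta_{2,3}<\lambda$.

All scores lie in $[0,g]$. A test made by round $T$ has $n_r\le T$, and hence $\eps_r\ge\sqrt{32}\,g$. Such a test decides no arm, and $\eps_{r+1}>g\ge\tau$. So every round plays a uniformly random pair. With probability $1/3$ this pair is $\{2,3\}$, which costs $g/2$. Therefore $R\ge Tg/6$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $c=1/16$ and $\delta=c/U$. For a pair of arms $P$, set $X_{i,t}=\delta(W_t+\bm 1\{i\in P\})$, where the $W_t$ are independent and uniform on $[0,1)$. Define
\[
h(0)=\tfrac12,\qquad h(1)=\tfrac12+c/U^2,\qquad h(2)=\tfrac12+c .
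\]
Let $f(x,y)=1$ if the fractional part of $\min(x,y)/\delta$ is less than $h(\bm 1\{x\ge\delta\}+\bm 1\{y\ge\delta\})$, and let $f(x,y)=0$ otherwise. Then $f$ is symmetric, and action $\bm a$ has a Bernoulli reward with mean $h(|\bm a\cap P|)$. The arm means take two values that differ by $\delta$, and both increments of $h$ lie in $[\delta/U,U\delta]$. So the assumptions hold, and $\bm a^*=P$.

Here $\tau^2=1440\log(2NKT)/U^4$. Whatever rewards it sees, \DART\ runs at most $34L/\tau^2\le N$ epochs, each of at most $N$ rounds. It therefore commits to an action $\hat{\bm a}$ within $N^2=U^8$ rounds.

We now use the standard averaging argument of \citet{auer02}. Let $\mathbb P_P$ be the law of these $N^2$ rounds and of the algorithm's random choices. Let $\mathbb P_0$ be the same law when all rewards are fair coin flips. For a fixed action $\bm a$ and a uniformly random pair $P$, the events $|\bm a\cap P|=1$ and $\bm a=P$ have probabilities at most $4/N$ and $4/N^2$. Also,
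\[
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)=-\tfrac12\log(1-4x^2)\le4x^2\qquad\text{for }0\le x\le\tfrac14 .
\]
By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_P)$ over $P$ is at most
\[
N^2\cdot4\left(\frac4N\cdot\frac{c^2}{U^4}+\frac4{N^2}\cdot c^2\right)=32c^2=\frac18 .
\]
By Pinsker's and Jensen's inequalities, the average of $\mathbb P_P(\hat{\bm a}=P)$ is at most $4/N^2+1/4\le1/2$. For some $P$, the committed action is thus wrong with probability at least $1/2$, and
\[
R\ge\tfrac12\,(U^{10}-U^8)\,(c-c/U^2)\ge U^{10}/64 .
\]
On the other hand, the sum in \eqref{eq:A} is $\cO(U^8\log U)$, while $UKT\lambda_*$ and the right side of \eqref{eq:B} are $\cO(U^9\sqrt{\log U})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{dart}
M.~Agarwal, V.~Aggarwal, C.~J. Quinn, and A.~K. Umrawal.
\newblock DART: aDaptive Accept RejecT for non-linear top-$K$ subset identification.
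\newblock arXiv:2011.07687, 2020. We refer to the revised, extended version. A conference version appeared in \emph{AAAI}, 35(8):6557--6565, 2021.

\bibitem[Auer and Ortner(2010)]{auerortner}
P.~Auer and R.~Ortner.
\newblock UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem.
\newblock \emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.

\bibitem[Auer et~al.(2002)]{auer02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
\newblock The nonstochastic multiarmed bandit problem.
\newblock \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Azuma(1967)]{azuma}
K.~Azuma.
\newblock Weighted sums of certain dependent random variables.
\newblock \emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

\bibitem[Bacchiocchi et~al.(2026)]{bacchiocchi}
F.~Bacchiocchi, T.~Cesari, and R.~Colomboni.
\newblock An efficient minimax-optimal algorithm for adversarial $m$-set bandits.
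\newblock arXiv:2608.12231, 2026.

\bibitem[Bubeck et~al.(2013)]{bubeck}
S.~Bubeck, T.~Wang, and N.~Viswanathan.
\newblock Multiple identifications in multi-armed bandits.
\newblock In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Even-Dar et~al.(2006)]{evendar}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
\newblock Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\newblock \emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem[Ito et~al.(2019)]{ito}
S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi.
\newblock Improved regret bounds for bandit combinatorial optimization.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem[Rejwan and Mansour(2020)]{rejwan}
I.~Rejwan and Y.~Mansour.
\newblock Top-$k$ combinatorial bandits with full-bandit feedback.
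\newblock In \emph{Algorithmic Learning Theory}, pages 752--776, 2020.

\bibitem[Simchowitz et~al.(2016)]{simchowitz}
M.~Simchowitz, K.~Jamieson, and B.~Recht.
\newblock Best-of-$K$ bandits.
\newblock In \emph{Conference on Learning Theory}, pages 1440--1489, 2016.

\bibitem[Wagde and Saha(2025)]{wagde}
A.~Wagde and A.~Saha.
\newblock Efficient top-$k$ recovery of general combinatorial bandits with a reduction to relative feedback.
\newblock NeurIPS workshop paper, 2025.

\bibitem[Wen et~al.(2025)]{wen}
Y.~Wen, Y.~Han, and Z.~Zhou.
\newblock Optimal arm elimination algorithms for combinatorial bandits.
\newblock arXiv:2510.23992, 2025.

\end{thebibliography}

\end{document}
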